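\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{Greedy and Optimal Variance Reduction\\ in Local Gaussian Process Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Gaussian process approximation predicts from $n$ of the $N$ runs of a computer experiment, chosen one at a time to reduce the predictive variance. However, little is known about the accuracy of this greedy search, or about how it compares with the best sub-design. In this paper, both questions are studied for smooth correlation functions, including the Gaussian, on a random design in $d$ dimensions, with $n$ fixed and $N$ large. The search, started from a single point, is shown to follow a smooth arc and to give a variance of exact order $N^{-2\gamma_n}$, where $\gamma_n=\sum_{j\le n}1/(1+j(d-1))$. An isoperimetric bound, valid for all sub-designs at once, shows that this is nearly optimal in high dimension. In particular, for all large $d$, the smallest sub-design with variance $O(N^{-2k/d})$ has exactly $\min\{n:1+\frac12+\cdots+\frac1n\ge k\}$ points, and greedy search finds one of that size. Nearest neighbors need of order $d^{k-1}$ points. In fixed dimension the ranking is reversed, and greedy search needs $\exp(cn^{1/d})$ points to match $n$ nearest neighbors. The analysis also yields an exact search that evaluates a bounded number of candidates per stage.
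\end{abstract}

\section{Introduction}

Gaussian process (GP) emulators \citep{sacks} replace an expensive simulator by an interpolant of its runs, together with a measure of uncertainty. Their cost grows as the cube of the number of runs $N$, so large experiments call for approximation. One of the simplest remedies is to predict at each location $x$ from a sub-design of $n\ll N$ runs. Nearest neighbors (NNs) are the obvious choice, but it has long been observed that some distant points help \citep{vecchia,stein}. \citet{ga} proposed adding, at each stage, the run that most reduces the predictive variance at $x$. The same criterion has been used for sparse Cholesky factorization \citep{huan} and for local recovery in Sobolev spaces \citep{schaback}.

Much effort has gone into making this search cheaper. \citet{gh} search along rays, and \citet{sgh} exclude candidates by their distance, or by an angle in feature space. These methods take the greedy sub-design as the standard to be reproduced. They leave open how accurate it is, how far it is from the best of the $\binom Nn$ sub-designs, and how far from $x$ a search has to look. A clue appears in Section 3.2 of \citet{gh}. In one run, started from a single point with almost no nugget, the first dozen or so selections traced an arc leaving $x$.

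Existing theory does not appear to answer these questions. Guarantees based on approximate submodularity \citep{das} control the fraction of the attainable variance reduction, but in a dense design a single NN already achieves nearly all of it. The search is an instance of $f/P$-greedy kernel interpolation, whose convergence theory \citep{wenzel,santin} gives rates in $n$ and not in $N$. Rates in $N$ are available for NN sub-designs, for example with noisy responses \citep{allison}, but these involve no search.

In this paper, the three questions are addressed for noiseless responses, a smooth correlation function and a random design, with $n$ fixed and $N\to\infty$. First, the arc is shown to be the rule, and the exact order of the greedy variance is found for every $n$ and every $d\ge2$. Second, a lower bound is proved for the variance of every sub-design, however it is chosen. Together these show that greedy search is close to optimal in high dimension, and exponentially wasteful when $n$ is large relative to the dimension. Third, the $j$th greedy point is shown to be roughly the $N^{1-d/(1+j(d-1))}$th nearest neighbor of $x$. Exclusion by distance can therefore save little, while exclusion by a thin tube leaves a bounded number of candidates.

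Section \ref{sec:prelim} sets out the model and the NN benchmark. The main results are in Section \ref{sec:main}, and Section \ref{sec:examples} evaluates them in some examples. Limitations are discussed in Section \ref{sec:conclusion}, and all proofs are given in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Process Model}

Let the response be a centered GP on $\R^d$, $d\ge2$, with covariance $\sigma^2\Phi$. The predictive variance at $x$ given the responses on a finite set $S$ is
\[
V(S)=\sigma^2\{1-\Phi(x,S)\Phi(S,S)^{-1}\Phi(S,x)\}.
\]
The sub-design size $n$ is fixed, and the following are assumed throughout.
\begin{itemize}
\item[(A1)] $\Phi(u,u')=\int e^{i\omega\cdot(u-u')}\psi(\omega)\,d\omega$ for a symmetric probability density $\psi$ with $\int|\omega|^{2n}\psi(\omega)\,d\omega<\infty$.
\item[(A2)] The design $X_N$ consists of $N$ independent draws from a bounded density $p$ of bounded support, and $p$ is bounded away from zero near $x$.
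\end{itemize}
The separable Gaussian correlation satisfies (A1) for every $n$. So does a Mat\'ern correlation whose smoothness exceeds $n$. Coordinates are translated so that $x=0$, and $\Omega$ is a closed ball about $0$ containing the support of $p$. Positive constants $c,C$ may change from line to line and may depend on $n,d,\sigma,\Phi$ and $p$, but never on $N$ or on the positions of the points. The notation $A\asymp B$ means $cB\le A\le CB$.

Let $\mathcal P_n$ be the polynomials of degree at most $n$, let $\|f\|$ be the Euclidean norm of the coefficients of $f$, and let $v(u)=(u^\alpha)_{|\alpha|\le n}$. For $S=\{u_1,\ldots,u_m\}$, define
\begin{equation}\label{eq:e}
e(S)=\min_{w\in\R^m}\Big|v(0)-\sum_iw_iv(u_i)\Big|
=\max\{f(0):f\in\mathcal P_n,\ \|f\|\le1,\ f|_S=0\}.
\end{equation}
The two expressions agree by orthogonal projection, and $e(\emptyset)=1$.

\begin{prop}\label{prop:poly}
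Uniformly over $S\subset\Omega$ with $|S|\le n$, $V(S)\asymp e(S)^2$. Moreover, for any response function $f\in C^n(\Omega)$, the error at $x$ of the GP predictor based on $S$ is at most $C\|f\|_{C^n(\Omega)}V(S)^{1/2}$.
\end{prop}

Connections between smooth kernels and polynomials are familiar from error bounds for kernel methods \citep{davydov} and from the flat limit \citep{barthelme}. What is needed here is a two-sided bound that is uniform over degenerate and multi-scale configurations. The second statement shows that the upper bounds below also apply to the actual error for any smooth simulator, whatever fixed correlation parameters are used.

\subsection{Local Gaussian Process Approximation}

The greedy search starts from $X_0=\emptyset$ and sets
\begin{equation}\label{eq:greedy}
x_{j+1}=\mathop{\arg\min}_{u\in X_N\setminus X_j}V(X_j\cup\{u\}),\qquad X_{j+1}=X_j\cup\{x_{j+1}\},
\end{equation}
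with ties broken lexicographically. For a correlation that decreases with a distance, $x_1$ is the nearest neighbor of $x$ in that distance. Then \eqref{eq:greedy} gives the sub-design of Algorithm 1 in \citet{sgh}.

A sub-design $S$ is said to have \emph{exponent} $\gamma$ if $V(S)=N^{-2\gamma+o_P(1)}$. To describe the benchmark, let
\[
m_k=\binom{k-1+d}{d}=\dim\mathcal P_{k-1},\qquad \nu_n=\frac1d\max\{k:m_k\le n\}.
\]

\begin{prop}\label{prop:nn}
For each $\eta>0$ there is $\beta>0$ such that, with probability tending to one, every set $S$ of $n$ points among the $\lceil N^\beta\rceil$ nearest neighbors of $x$ satisfies
\[
N^{-2\nu_n-\eta}\le V(S)\le N^{-2\nu_n+\eta}.
\]
\end{prop}

Thus the NN sub-design has exponent $\nu_n$, the usual order of local polynomial interpolation. So does every search confined to a fixed number of nearest candidates. For $n\le d$, this exponent is $1/d$, no better than that of one point.

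\section{Variance Reduction in Local Gaussian Process Search}\label{sec:main}

\subsection{Greedy Sub-Designs}

Write inputs as $u=(t,y)$ with $t\in\R$ and $y\in\R^{d-1}$. Suppose the points $x_i=(t_i,y_i)$ of a set $X_j$ have distinct nonzero first coordinates. Let $g_j:\R\to\R^{d-1}$ be the polynomial of degree at most $j$ with $g_j(0)=0$ and $g_j(t_i)=y_i$. For $u\notin X_j$, define
\begin{equation}\label{eq:score}
\pi_j(t)=\prod_{i\le j}(t-t_i),\qquad q_j(u)=|t|+\frac{|y-g_j(t)|}{|\pi_j(t)|}\in[0,\infty].
\end{equation}
In particular, $g_0=0$ and $\pi_0=1$. When the coefficients of $g_j$ are of moderate size, the score $q_j$ describes the whole variance reduction surface.

\begin{prop}\label{prop:arc}
Suppose $X_j\subset\Omega$, $j\le n$, and $\|g_j\|\le L$. Then, with constants that also depend on $L$, $V(X_j)\asymp\pi_j(0)^2$. If $j<n$, then for all $u\in\Omega\setminus X_j$,
\[
V(X_j\cup\{u\})\asymp V(X_j)\min\{1,q_j(u)\}^2.
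\]
\end{prop}

The good candidates therefore lie in a tube about the graph of $g_j$. This tube is the input-space counterpart of the narrow feature-space cone of \citet{sgh}. For $\rho$ larger than the $|t_i|$, the set $\{q_j\le\rho\}$ has length about $\rho$ and width about $\rho^{j+1}$. It first contains a design point when its volume reaches $1/N$. This suggests the scales and exponents
\[
\rho_j=N^{-1/(1+j(d-1))},\qquad \gamma_n=\sum_{j=1}^n\frac1{1+j(d-1)}.
\]
The point found in the tube again lies on a curve with bounded coefficients, so the pattern repeats.

\begin{theorem}\label{thm:greedy}
For each $\epsilon>0$ there is $L<\infty$ such that, for all large $N$, with probability at least $1-\epsilon$ the greedy sub-design \eqref{eq:greedy} satisfies, for all $1\le j\le n$,
\[
\|g_j\|\le L,\qquad L^{-1}\rho_j\le|x_j-x|\le L\rho_j,\qquad
L^{-1}N^{-2\gamma_j}\le V(X_j)\le LN^{-2\gamma_j}.
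\]
\end{theorem}

Any $n$ points in general position lie on some polynomial curve through $x$. The content of the first bound is that the curve keeps bounded derivatives while the points converge to $x$. The search moves outward along this arc, each point being farther from $x$ than the last by a power of $N$. It never returns to the near neighbors.

\subsection{Optimal Sub-Designs}

The best sub-design may exploit any accidental alignment among the $\binom Nn$ subsets. The next result limits how much can be gained in this way. Let $\mathbb N=\{0,1,\ldots\}$, let $\Delta=\{0,\mathbf e_1,\ldots,\mathbf e_d\}$ consist of the origin and the coordinate vectors, and define
\[
b(l)=\min\{|\Lambda+\Delta|-l:\ \Lambda\subset\mathbb N^d,\ |\Lambda|=l\},\qquad
\Gamma_n=\sum_{l=1}^n\frac1{b(l)}.
\]
Thus $b(l)$ is the smallest number of new monomials obtained on multiplying a set of $l$ monomials by each of the $d$ variables. It is computed explicitly in Lemma \ref{lem:b}.

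\begin{theorem}\label{thm:lower}
For each $\eta>0$, with probability tending to one,
\[
V(S)\ge N^{-2\Gamma_n-\eta}\qquad\text{for all }S\subset X_N\text{ with }|S|\le n.
\]
\end{theorem}

The two theorems have the same form. The set $\Lambda=\{0,\mathbf e_1,\ldots,(l-1)\mathbf e_1\}$, which represents the derivatives along an arc, has $|\Lambda+\Delta|-l=1+l(d-1)$. Hence $\gamma_n$ is the sum defining $\Gamma_n$, with a segment in place of the set of least boundary. In high dimension the two boundaries are nearly equal. Let $H_n=\sum_{j\le n}1/j$.

\begin{cor}\label{cor}
The exponents satisfy $H_n/d\le\gamma_n\le\Gamma_n$, and the following hold.
\begin{itemize}
\item[(a)] If $n\le d+1$, then $\Gamma_n\le H_n/d+(n-1)/d^2$ and $\Gamma_n\le(1+1/H_{d+1})\gamma_n$.
\item[(b)] If $n\le m_k$, then $\Gamma_n\le k\gamma_n$ and $\gamma_n\ge(H_n/k)\nu_n$.
\item[(c)] Fix an integer $k\ge2$, and take $n=n_k:=\min\{j:H_j\ge k\}$. In every dimension, $V(X_{n_k})=O_P(N^{-2k/d})$. For all sufficiently large $d$, no choice of fewer than $n_k$ points from $X_N$ achieves this order.
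\item[(d)] For fixed $d$ and $n\to\infty$,
\[
\gamma_n=\frac{\log n}{d-1}+O(1),\qquad \nu_n\sim\frac{(d!\,n)^{1/d}}d,\qquad \Gamma_n\le d\nu_n+1.
\]
\end{itemize}
\end{cor}

By (a), the greedy exponent is optimal to within a factor tending to one as $d\to\infty$, uniformly in $n\le d+1$. By (b), whenever $n$ is bounded by a fixed power of $d$, it is optimal to within a constant factor and at least a constant times $\log n$ larger than the NN exponent. By (c), greedy search uses exactly the minimum number of points in high dimension. That number is less than $e^k+1$, whereas NNs need $m_k\sim d^{k-1}/(k-1)!$ points.

Part (d) describes the opposite regime. There the NN exponent is optimal to within a factor depending only on $d$. To match it, greedy search needs $\exp\{(1-1/d+o(1))(d!\,n)^{1/d}\}$ points. Combined with Proposition \ref{prop:nn}, this shows that confining the search to nearby candidates can \emph{improve} its accuracy by a power of $N$.

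\subsection{Tube Search Method}

Proposition \ref{prop:arc} can be turned into an exclusion rule with explicit constants. Consider the Gaussian correlation, with inputs rescaled so that $\Phi(u,u')=\exp(-|u-u'|^2)$. For a polynomial $f=\sum f_\alpha u^\alpha$, let $\|f\|_G^2=\sum\alpha!\,2^{-|\alpha|}f_\alpha^2$. Regard $\pi_j(t)$, $t\pi_j(t)$ and $\ell_a(t,y)=y_a-g_{j,a}(t)$, $a=1,\ldots,d-1$, as polynomials on $\R^d$, where $a$ indexes the components of $y$ and $g_j$. For $r>0$, define the tube and threshold
\begin{align*}
T_j(r)&=\big\{(t,y):\ |t|\le r\|t\pi_j\|_G,\ \ |\ell_a(t,y)|\le r|\pi_j(t)|\,\|\ell_a\|_G\text{ for all }a\big\},\\
\delta_j(r)&=\sigma^2\left(\frac{r|\pi_j(0)|}{1+r\|\pi_j\|_G}\right)^2.
\end{align*}
It is shown in Appendix \ref{app:search} that every candidate outside $T_j(r)$ leaves a variance greater than $\delta_j(r)$. This leads to Algorithm \ref{alg}.

\begin{algorithm}[htb]
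\caption{Tube search in local Gaussian process.}\label{alg}
\begin{algorithmic}[1]
\State Once, for all prediction locations, sort $X_N$ into a grid of cells of side $N^{-1/d}$.
\State Set $j=0$ and $X_0=\emptyset$.
\State Compute $g_j$ and $\pi_j$, and set $r=\rho_{j+1}$.\label{st:start}
\State Evaluate $V(X_j\cup\{u\})$ at the candidates in $T_j(r)$. If the least value is at most $\delta_j(r)$, let $x_{j+1}$ be the minimizer. Otherwise double $r$ and repeat this step, searching all candidates if $r>1$.
\State Add $x_{j+1}$ to the sub-design, increase $j$, and return to Step \ref{st:start} until $j=n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
\begin{itemize}
\item[(a)] Fix $2\le j\le n$, a nonsingular matrix $\Theta$, and $\epsilon>0$. There is $c>0$ such that, for all large $N$, with probability at least $1-\epsilon$, every set of the form
\[
\big\{u\in X_N:\ |\Theta(u-u')|\le R\text{ for some }u'\in X_{j-1}\cup\{x\}\big\}
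\]
that contains $x_j$ has at least $cN\rho_j^d$ elements.
\item[(b)] For the Gaussian correlation, Algorithm \ref{alg} returns exactly the greedy sub-design, for any design with distinct nonzero first coordinates. Under (A2), after $O(N)$ preprocessing, it selects $x_j$ with $O_P(1)$ variance evaluations and $O_P(N^{1/d}\rho_j)$ arithmetic operations.
\end{itemize}
\end{theorem}

Part (a) applies to the maximum distance method of \citet{sgh}, however its radius is chosen. The cost of the tube search is the $d$th root of this lower bound. Table \ref{tab:cost} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Exhaustive & Maximum distance & Tube\\
\midrule
Evaluations & order $N$ & at least order $N^{1-d/(1+j(d-1))}$ & $O_P(1)$\\
Operations & order $N$ & at least order $N^{1-d/(1+j(d-1))}$ & $O_P(N^{1/d-1/(1+j(d-1))})$\\
\bottomrule
\end{tabular}
\caption{Cost of finding the $j$th greedy point, for fixed $j$ and $d$.}\label{tab:cost}
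\end{table}

\section{Examples}\label{sec:examples}

Table \ref{tab:exp} lists the three exponents in several settings, including the dimensions and sub-design size used by \citet{sgh}. The entries are evaluations of the formulas above, not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$d$ & $n$ & Nearest neighbors $\nu_n$ & Greedy $\gamma_n$ & Bound $\Gamma_n$\\
\midrule
2 & 2 & 0.500 & 0.833 & 0.833\\
2 & 6 & 1.500 & 1.593 & 1.917\\
2 & 15 & 2.500 & 2.381 & 3.550\\
2 & 30 & 3.500 & 3.027 & 5.504\\
6 & 6 & 0.167 & 0.438 & 0.477\\
6 & 30 & 0.500 & 0.743 & 1.044\\
20 & 20 & 0.050 & 0.185 & 0.209\\
\bottomrule
\end{tabular}
\caption{Exponents of the predictive variance. Larger values are better.}\label{tab:exp}
\end{table}

\subsection{Two-dimensional problems}

Here $\gamma_n=H_{n+1}-1$. Greedy search has the larger exponent for $2\le n\le14$, and NNs first overtake it at $n=15$. At stage 30, a maximum distance search must keep at least of order $N^{29/31}$ candidates. This is qualitatively in line with the 39\% reported by \citet{sgh} on a grid. The tube search takes $O_P(N^{29/62})$ operations.

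\subsection{Higher-dimensional problems}

In every dimension, $4$, $11$ and $31$ greedy points suffice for variances of order $N^{-4/d}$, $N^{-6/d}$ and $N^{-8/d}$. For large $d$, none of these numbers can be lowered by any method of selection. At $d=20$, NNs need $21$, $231$ and $1771$ points to reach the same exponents.

\section{Conclusion and Discussion}\label{sec:conclusion}

For smooth correlations and dense random designs, greedy search turns prediction in $d$ dimensions into extrapolation along a curve. This avoids resolving all the derivatives of a given order, which is nearly the best possible strategy when $d$ is large. When $d$ is small, resolving them is cheap, and staying on the curve is costly.

The results are asymptotic in $N$. Their constants depend on $n$ and $d$, and very large designs may be needed before the scales $\rho_j$ separate. They assume exact arithmetic and no nugget, and a fixed nugget can be expected to end the arc once the variance becomes comparable to it. Theorem \ref{thm:greedy} concerns a search started from one point, as in \citet{sgh}. The larger NN starting sets of \citet{ga} are not covered by it, although Theorem \ref{thm:lower} applies to them.

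The optimal exponent is not determined for every pair $(n,d)$. It lies between $\max(\gamma_n,\nu_n)$ and $\Gamma_n$, and Corollary \ref{cor} bounds the gap in the two main regimes. It would be interesting to know whether it is always within an absolute constant factor of $\max(\gamma_n,\nu_n)$.

\section{Appendices}

\subsection{Proof of Proposition \ref{prop:poly}}

For a finitely supported signed measure $\mu$, write $\mu(f)=\int f\,d\mu$ and $|\mu|_r^2=\sum_{|\alpha|\le r}\mu(u^\alpha)^2$. Given points $u_0,\ldots,u_r$ in a fixed ball $B$, not necessarily distinct, and $f\in C^r(B)$, the polynomial
\[
u\mapsto\sum_{k=0}^r\int_{\{\theta_i\ge0,\ \theta_0+\cdots+\theta_k=1\}}
D^kf\Big(\sum_{i\le k}\theta_iu_i\Big)[u-u_0,\ldots,u-u_{k-1}]\,d\theta_1\cdots d\theta_k
\]
has degree at most $r$ and agrees with $f$ at these points \citep{kergin,micchelli}. Its coefficients are at most $C\|f\|_{C^r(B)}$. Hence, if $\mu$ has at most $r+1$ atoms, all in $B$,
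\begin{equation}\label{eq:kergin}
|\mu(f)|\le C\|f\|_{C^r(B)}\,|\mu|_r .
\end{equation}

Let $\mu$ have at most $n+1$ atoms in $\Omega$, and let $\hat\mu(\omega)=\mu(e^{i\omega\cdot u})$. The claim is that
\begin{equation}\label{eq:equiv}
\int|\hat\mu(\omega)|^2\psi(\omega)\,d\omega\asymp|\mu|_n^2 .
\end{equation}
By \eqref{eq:kergin}, $|\hat\mu(\omega)|\le C(1+|\omega|)^ne^{C|\operatorname{Im}\omega|}|\mu|_n$ for all $\omega\in\mathbb C^d$. With (A1), this gives the upper bound.

If the lower bound failed, there would be such measures $\mu_k$ with $|\mu_k|_n=1$ and $\int|\hat\mu_k|^2\psi\to0$. By Montel's theorem, a subsequence of the $\hat\mu_k$ converges locally uniformly on $\mathbb C^d$ to an entire function $F$. By Fatou's lemma, $F$ vanishes on a subset of $\R^d$ of positive measure, so $F\equiv0$. Then all derivatives of $\hat\mu_k$ at $0$ tend to zero along the subsequence, which contradicts $|\mu_k|_n=1$.

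Now take $\mu$ to be the unit mass at $0$ minus masses $w_i$ at the points of $S$. Minimizing the two sides of \eqref{eq:equiv} over $w$ gives $V(S)/\sigma^2$ and $e(S)^2$, which proves the first statement. For the GP weights, $|\mu|_n\le CV(S)^{1/2}$ and the prediction error is $\mu(f)$. The second statement then follows from \eqref{eq:kergin}. \qed

\subsection{Proof of Proposition \ref{prop:nn}}

Let $\kappa=d\nu_n$, so that $m_\kappa\le n<m_{\kappa+1}$ and $\kappa\le n$. Put $h=N^{-1/d}$ and $R=N^\beta$, with $0<\beta<1/d$. The number of design points within $hR$ of $0$ is binomial with mean of order $R^d$. So this ball contains the $\lceil N^\beta\rceil$ nearest neighbors with probability tending to one. Write $n$ points of the ball as $hz_1,\ldots,hz_n$.

Let $Q_1(z)$ be the determinant of the matrix evaluating the monomials of $\mathcal P_{\kappa-1}$ at $z_1,\ldots,z_{m_\kappa}$. Let $Q_2(z)$ be a minor of order $n+1$, not identically zero, of the matrix evaluating the monomials of $\mathcal P_\kappa$ at $0,z_1,\ldots,z_n$. Both are fixed nonzero polynomials, of degree at most $D$, say.

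By the Remez inequality of \citet{brudnyi}, a polynomial $Q$ of degree at most $D$ on a convex body $K$ satisfies $\vol\{z\in K:|Q|\le s\sup_K|Q|\}\le Cs^{1/D}\vol K$, where $C$ depends only on the dimension. The expected number of $n$-tuples of design points in the ball with $\min(|Q_1|,|Q_2|)\le R^{-D(nd+1)}$ is therefore at most $CN^nh^{nd}R^{nd}R^{-(nd+1)}=C/R$. With probability tending to one there are none.

On this event, Cramer's rule gives two things for each tuple, with $C$ independent of $\beta$. First, there are weights of size at most $CR^C$ that reproduce $f(0)$ for all $f\in\mathcal P_{\kappa-1}$. Hence $e(S)\le CR^Ch^\kappa$. Second, there is $f\in\mathcal P_\kappa$ with $f(0)=1$, all $f(z_i)=0$, and $\|f\|\le CR^C$. Using $f(\cdot/h)$ in \eqref{eq:e} gives $e(S)\ge cR^{-C}h^\kappa$. Take $\beta$ small and apply Proposition \ref{prop:poly}. \qed

\subsection{Proof of Proposition \ref{prop:arc}}

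Drop the subscript $j$ from $g$, $\pi$ and $q$. The map $(t,y)\mapsto(t,y-g(t))$ fixes $0$. On bounded sets, it and its inverse have derivatives bounded in terms of $L$. By \eqref{eq:kergin}, it changes $|\mu|_n$ by at most a constant factor for measures with at most $n+1$ atoms, and so it changes $e$ by at most a constant factor. After enlarging $\Omega$, it can thus be assumed that $g=0$. Write the candidate as $u=(t,z)$, and let $(\tau,\zeta)$ denote the variables of a polynomial.

If $f\in\mathcal P_n$ vanishes on $X_j$ and $\|f\|\le1$, then
\[
f(\tau,\zeta)=\pi(\tau)A(\tau)+\zeta\cdot B(\tau,\zeta),\qquad \|A\|+\|B\|\le C,
\]
because $\pi$ is monic with bounded coefficients. So $|f(0)|=|\pi(0)A(0)|\le C|\pi(0)|$. The choice $f=\pi/\|\pi\|$, up to sign, gives the reverse bound, and $e(X_j)\asymp|\pi(0)|$.

If also $f(u)=0$ and $\pi(t)\ne0$, then $|A(t)|\le C|z|/|\pi(t)|$. Hence $|A(0)|\le|A(t)|+C|t|\le Cq(u)$, and in all cases $e(X_j\cup\{u\})\le C|\pi(0)|\min\{1,q(u)\}$.

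Conversely, the polynomials $(\tau-t)\pi(\tau)$ and, if $z\ne0$, $|z|\pi(\tau)-\pi(t)\,\zeta\cdot z/|z|$ lie in $\mathcal P_n$ and vanish on $X_j\cup\{u\}$. They give
\[
e(X_j\cup\{u\})\ge c|\pi(0)|\max\Big\{|t|,\frac{|z|}{|z|+|\pi(t)|}\Big\}\ge c|\pi(0)|\min\{1,q(u)\}.
\]
Proposition \ref{prop:poly} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}

Let $P$ be the distribution with density $p$. At stage $j$, order the points $u\in\Omega$ by $V(X_j\cup\{u\})$, breaking ties lexicographically. Let $E_0=\emptyset$, and let $E_{j+1}$ be the union of $E_j$ and the points that precede $x_{j+1}$ in this order.

Up to a null set, given labeled design points are the first $j$ selections exactly when their positions satisfy a condition involving only themselves, and every other design point avoids $E_j$. Therefore, conditionally on the labels and positions of $x_1,\ldots,x_j$, the other $N-j$ points are independent with distribution $P(\cdot\mid E_j^c)$.

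Let $\mathcal G_j(L)$ be the event that
\[
L^{-1}\rho_i\le|t_i|\le L\rho_i\ \text{ and }\ \|g_i\|\le L\quad(1\le i\le j),\qquad P(E_j)\le L/N.
\]
It will be shown by induction that, for each $\epsilon>0$, some $L$ gives $\Pr\{\mathcal G_j(L)\}\ge1-\epsilon$ for all large $N$. The case $j=0$ is trivial.

Condition on a history in $\mathcal G_j(L)$, where $j<n$. Put $\rho=\rho_{j+1}$ and $s=1+(j+1)(d-1)$, so that $\rho^s=1/N$. Since $d\ge2$, $\max_{i\le j}|t_i|=o(\rho)$ uniformly over such histories. For fixed $A\ge1$, let $U(A)=\{u:q_j(u)\le A\rho\}$. For large $N$, this set lies in the neighborhood of $0$ on which $p$ is bounded below, and
\begin{equation}\label{eq:tube}
P\{U(A)\}\asymp\int_{|t|\le A\rho}\big\{(A\rho-|t|)\,|\pi_j(t)|\big\}^{d-1}dt\asymp\frac{A^s}N,
\end{equation}
with constants independent of $A$. Indeed, $|\pi_j(t)|\le(2A\rho)^j$ throughout the range of integration, and $|\pi_j(t)|\ge(A\rho/8)^j$ when $A\rho/4\le|t|\le A\rho/2$.

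The conditional probability that no remaining point lies in $U(A)$ is at most $\{1-(cA^s-L)/N\}^{N-j}$. This is below $\epsilon$ for a suitable fixed $A$. Suppose that a remaining point does lie there. By Proposition \ref{prop:arc}, every point of $\Omega$ that gives a variance no larger has $\min\{1,q_j\}\le A'\rho$, where $A'\ge1$ depends on $A$ and $L$ but not on $N$. For large $N$, it follows that
\[
x_{j+1}\in U(A'),\qquad E_{j+1}\subset E_j\cup U(A').
\]
Hence $|t_{j+1}|\le A'\rho$, and $P(E_{j+1})\le(L+CA'^s)/N$ by \eqref{eq:tube}.

Next, for fixed $0<a\le1$ and large $N$, the part of $U(A')$ with $|t|\le a\rho$ has probability at most $Ca\rho\{A'\rho(2\rho)^j\}^{d-1}\le CA'^{d-1}a/N$. Also $P(E_j^c)\ge1/2$. So for small $a$, this part contains no remaining point with conditional probability at least $1-\epsilon$. Then $|t_{j+1}|\ge a\rho$.

Finally, Newton's interpolation formula gives
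\[
g_{j+1}(\tau)=g_j(\tau)+\frac{y_{j+1}-g_j(t_{j+1})}{t_{j+1}\pi_j(t_{j+1})}\,\tau\pi_j(\tau).
\]
The vector multiplying $\tau\pi_j(\tau)$ has norm at most $q_j(x_{j+1})/|t_{j+1}|\le A'/a$. Thus $\mathcal G_{j+1}(L')$ holds with conditional probability at least $1-2\epsilon$, for some $L'$ independent of $N$ and of the history. This completes the induction.

On $\mathcal G_n(L)$, $|x_j|\asymp|t_j|\asymp\rho_j$, because $g_j(0)=0$ and $\|g_j\|\le L$. By Proposition \ref{prop:arc}, $V(X_j)\asymp\prod_{i\le j}\rho_i^2=N^{-2\gamma_j}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The proof bounds the volume of the set of unusually accurate sub-designs. Such a sub-design nearly solves a system of moment equations. If none of its subsets is unusually accurate, then the Jacobian of the system has many large singular values, and the solutions occupy little volume. The idea of differentiating in both weights and positions is that of Terracini's lemma for secant varieties. The combination of the area formula with B\'ezout's theorem is standard in real algebraic geometry \citep{yomdin}.

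\begin{lemma}\label{lem:b}
The function $b$ is positive and nondecreasing, and $b(l)\ge ld-l(l-1)/2$. If $m_{k-1}<l\le m_k$, then
\[
b(l)\ge m_k-m_{k-1}\qquad\text{and}\qquad b(l)\ge ld/k .
\]
\end{lemma}

\begin{proof}
Clearly $b(1)=d$. Deleting the lexicographically largest element $\alpha$ of $\Lambda$ removes $\alpha+\mathbf e_1$ from $\Lambda+\Delta$, so $b(l-1)\le b(l)$. Two distinct translates of $\Delta$ share at most one point, so $|\Lambda+\Delta|\ge l(d+1)-\binom l2$.

The theorem of \citet{macaulay} states that, among sets of $l$ monomials of a common degree, an initial segment in lexicographic order has the fewest multiples of the next degree. Apply it after homogenizing $\Lambda$ with an extra variable, placed first. A minimizing $\Lambda$ then consists of all $\alpha$ with $|\alpha|\le k-2$, together with the set $A$ of the lexicographically first $l-m_{k-1}$ indices of degree $k-1$. With $s=m_k-m_{k-1}$ and $A^+=A+\{\mathbf e_1,\ldots,\mathbf e_d\}$, this gives the formula
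\[
b(l)=s-|A|+|A^+|.
\]
Give the pair $(\alpha,\alpha+\mathbf e_a)$ the weight $\alpha_a+1$. Each element of $A$ carries total weight $k-1+d$, and each element of $A^+$ at most $k$. Hence $b(l)\ge s+|A|(d-1)/k\ge s$. Since $dm_{k-1}=(k-1)s$ and $|A|\le s$, also
\[
ld/k=s+(d|A|-s)/k\le s+|A|(d-1)/k\le b(l).\qedhere
\]
\end{proof}

For $m\le n$, points $u_1,\ldots,u_m\in\Omega$ and weights $w\in\R^m$, let $W$ be the matrix with columns $w_iv(u_i)$. Let $W'$ have these columns together with all the $w_i\partial_av(u_i)$, $a=1,\ldots,d$. Write $\lambda_l(\cdot)$ for the $l$th largest singular value.

\begin{lemma}\label{lem:sv}
For $1\le l\le m$, $\lambda_{l+b(l)}(W')\ge c\,\lambda_l(W)$, uniformly in the points and weights.
\end{lemma}

\begin{proof}
On vectors $\xi=(\xi_\alpha)_{|\alpha|\le n}$, define $(D_a\xi)_\alpha=\alpha_a\xi_{\alpha-\mathbf e_a}$, and let $D_0$ be the identity. Then $\partial_av=D_av$ and $W'=[D_0W,\ldots,D_dW]$.

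Every $\xi$ in the range of $W$ is the moment vector of a measure with at most $n$ atoms in $\Omega$. By \eqref{eq:kergin} with $r=n-1$, there is a constant $C_0$ such that
\begin{equation}\label{eq:low}
|\xi|\le C_0\,|(\xi_\alpha)_{|\alpha|\le n-1}|.
\end{equation}
The $l$-dimensional subspaces on which \eqref{eq:low} holds form a compact subset $\mathcal K$ of the Grassmannian.

Order the multi-indices by degree, and lexicographically within each degree. For $\mathcal U\in\mathcal K$, the first nonzero positions of the nonzero vectors in $\mathcal U$ form a set $\Lambda$ of $l$ indices. By \eqref{eq:low}, each has degree at most $n-1$. If $\xi$ has first nonzero position $\alpha\in\Lambda$, then $D_a\xi$ has first nonzero position $\alpha+\mathbf e_a$ for $a\ge1$. Therefore
\[
\dim(D_0\mathcal U+\cdots+D_d\mathcal U)\ge|\Lambda+\Delta|\ge l+b(l).
\]
Let $\Pi_{\mathcal U}$ be the orthogonal projector onto $\mathcal U$. It follows that the $(l+b(l))$th largest eigenvalue of $\sum_{a=0}^dD_a\Pi_{\mathcal U}D_a^T$ is positive. By continuity and compactness, it is at least some $c^2>0$ on all of $\mathcal K$.

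If $\lambda_l(W)>0$, let $\mathcal U$ be spanned by the first $l$ left singular vectors of $W$. Then $\mathcal U\in\mathcal K$ and $WW^T\succeq\lambda_l(W)^2\Pi_{\mathcal U}$. Hence $W'W'^T\succeq\lambda_l(W)^2\sum_aD_a\Pi_{\mathcal U}D_a^T$, which proves the lemma.
\end{proof}

Now fix $\eta>0$. Set $b(0)=\Gamma_0=0$ and $\varepsilon_l=N^{-(1+\eta)\Gamma_l}$. For $1\le m\le n$, let $\mathcal B_m\subset\Omega^m$ be the set of tuples $S=(u_1,\ldots,u_m)$ with mutual distances at least $N^{-2}$ such that
\[
e(S)<\varepsilon_m,\qquad e(S')\ge\varepsilon_{|S'|}\ \text{ for every proper subset }S'\text{ of }S.
\]
The claim is that, for large $N$,
\begin{equation}\label{eq:vol}
\vol(\mathcal B_m)\le C(\log N)^mN^{-(1+\eta)m}.
\end{equation}
Write $\varepsilon=\varepsilon_m$ and $F(w,S)=v(0)-\sum_iw_iv(u_i)$. For $S\in\mathcal B_m$, let $w^*$ minimize $|F(\cdot,S)|$. Let $W_*$ be the corresponding matrix $W$, with singular values $\lambda_1\ge\cdots\ge\lambda_m$. No $w_i^*$ is zero, since $\varepsilon_m<\varepsilon_{m-1}$. The $v(u_i)$ are linearly independent, so $\lambda_m>0$.

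\medskip\noindent\emph{Step 1: the singular values are large.}
Choose $l-1$ columns of $W_*$ that span a parallelepiped of maximal volume, as in \citet{goreinov}, and let $S'$ be the corresponding points. By the Cauchy--Binet formula, this volume is at least $c\lambda_1\cdots\lambda_{l-1}$. Any $l$ columns have volume at most $\lambda_1\cdots\lambda_l$. So every column is within $C\lambda_l$ of the span of those chosen. The sum of all the columns is within $\varepsilon$ of $v(0)$, and hence
\[
\varepsilon_{l-1}\le e(S')\le\varepsilon+C\lambda_l.
\]
Since $\varepsilon/\varepsilon_{m-1}\to0$, for large $N$,
\begin{equation}\label{eq:svlarge}
\lambda_l\ge c\,\varepsilon_{l-1}\ge\varepsilon,\qquad 1\le l\le m.
\end{equation}

\medskip\noindent\emph{Step 2: the weights are of polynomial size.}
Each column has norm at least $\lambda_m$, so $|w_i^*|\ge c\varepsilon$. The polynomial
\[
f_i(u)=\prod_{k\ne i}\frac{(u-u_k)\cdot(u_i-u_k)}{|u_i-u_k|^2}
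\]
has norm at most $CN^{2n}$, equals one at $u_i$, and vanishes at the other points. Therefore $|f_i(0)-w_i^*|\le\varepsilon\|f_i\|$. It follows that $N^{-C_1}\le|w_i^*|/2$ and $2|w_i^*|\le N^{C_1}$ for a constant $C_1$ and all large $N$.

\medskip\noindent\emph{Step 3: an upper bound for an integral.}
Let $r=m+b(m)$, and let $J(w,S)$ be the product of the $r$ largest singular values of $W'$. Define
\[
I=\int_ZJ(w,S)\prod_i\frac{dw_i}{|w_i|}\,dS,\qquad
Z=\{(w,S):\ S\in\Omega^m,\ N^{-C_1}\le|w_i|\le N^{C_1},\ |F|\le2\varepsilon\}.
\]
For each pattern of signs of $w$, use the coordinates $(\log|w_i|,u_i)_{i\le m}$. In these coordinates the Jacobian matrix of $F$ is $-W'$. Also, $J$ is at most the sum of the absolute values of the $r\times r$ minors of $W'$.

Fix one minor, and fix all the coordinates that do not index its columns. Its rows select $r$ components of $F$, which are polynomials of degree at most $n+1$ in the $r$ free weights and position coordinates. By B\'ezout's theorem, they take any given value in $\R^r$ at no more than $(n+1)^r$ points where the minor is nonzero. On $Z$ their values lie in $[-2\varepsilon,2\varepsilon]^r$. By the area formula, the integral of the absolute value of the minor over this slice of $Z$ is at most $(n+1)^r(4\varepsilon)^r$. Integrating over the fixed coordinates and summing over minors and signs gives
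\begin{equation}\label{eq:Iup}
I\le C(\log N)^m\varepsilon^{m+b(m)}.
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound for the same integral.}
For $S\in\mathcal B_m$, consider the weights $w_i=w_i^*(1+\theta_i)$, where $\theta$ ranges over the ellipsoid $|W_*\theta|\le\varepsilon/2$. By \eqref{eq:svlarge}, $|\theta|\le1/2$ there. By Step 2, $(w,S)\in Z$. These weights have measure at least $c\,\varepsilon^m/\prod_l\lambda_l$ with respect to $\prod_idw_i/|w_i|$.

For each of them, $\lambda_l(W)\ge\lambda_l/2$. By Lemma \ref{lem:sv}, the singular values of $W'$ with indices in $(l-1+b(l-1),\,l+b(l)]$ are then at least $c\lambda_l$. So $J\ge c\prod_l\lambda_l^{1+b(l)-b(l-1)}$. Since $b$ is nondecreasing, \eqref{eq:svlarge} gives
\begin{equation}\label{eq:Ilow}
I\ge c\,\vol(\mathcal B_m)\,\varepsilon^m\prod_{l=1}^m\varepsilon_{l-1}^{\,b(l)-b(l-1)}.
\end{equation}
Comparing \eqref{eq:Iup} and \eqref{eq:Ilow},
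\[
\vol(\mathcal B_m)\le C(\log N)^m\prod_{l=1}^m\Big(\frac{\varepsilon_l}{\varepsilon_{l-1}}\Big)^{b(l)}.
\]
Each factor in the product equals $N^{-(1+\eta)}$, which proves \eqref{eq:vol}.

\medskip\noindent\emph{Step 5: a union bound.}
Since $p$ is bounded, the expected number of $m$-tuples of design points in $\mathcal B_m$ is at most $C(\log N)^mN^{-\eta m}$, which tends to zero. The probability that two design points are within $N^{-2}$ of each other is at most $CN^{2-2d}$, which also tends to zero.

Suppose the design is $N^{-2}$-separated and some $S\subset X_N$ with $|S|\le n$ has $e(S)<\varepsilon_{|S|}$. A minimal such $S$ is nonempty, since $e(\emptyset)=\varepsilon_0$, and it belongs to $\mathcal B_{|S|}$. Thus, with probability tending to one, $e(S)\ge\varepsilon_n$ for all $S\subset X_N$ with $|S|\le n$. As $\eta$ is arbitrary, Proposition \ref{prop:poly} completes the proof. \qed

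\subsection{Proof of Corollary \ref{cor}}

The first assertion follows from $b(l)\le1+l(d-1)\le ld$.

(a) For $l\le d+1$, Lemma \ref{lem:b} and $d-(l-1)/2\ge d/2$ give
\[
\frac1{b(l)}\le\frac1{l\{d-(l-1)/2\}}\le\frac1{ld}+\frac{l-1}{ld^2}.
\]
Summing gives the first bound. Hence $\Gamma_n/\gamma_n\le1+(n-1)/(dH_n)$. The right side increases with $n$, and equals $1+1/H_{d+1}$ at $n=d+1$.

(b) By Lemma \ref{lem:b}, $b(l)\ge ld/k$ for all $l\le m_k$. So $\Gamma_n\le kH_n/d\le k\gamma_n$. Also $\nu_n\le k/d$.

(c) Since $\gamma_{n_k}\ge H_{n_k}/d\ge k/d$, the first statement follows from Theorem \ref{thm:greedy}. For large $d$, part (a) gives $d\Gamma_{n_k-1}\le H_{n_k-1}+n_k/d<k$. The second statement then follows from Theorem \ref{thm:lower}.

(d) The first two formulas follow from the definitions and $m_k\sim k^d/d!$. By Lemma \ref{lem:b}, each block $m_{k-1}<l\le m_k$ contributes at most one to $\Gamma_n$. At most $d\nu_n+1$ blocks meet $\{1,\ldots,n\}$. \qed

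\subsection{Proof of Theorem \ref{thm:search}}\label{app:search}

(a) By Theorem \ref{thm:greedy}, with probability at least $1-\epsilon/2$, $x_j$ is at distance at least $c\rho_j$ from $x$ and from all of $X_{j-1}$, since those points are within $o(\rho_j)$ of $x$. Any set of the stated form that contains $x_j$ then contains all design points in a ball of fixed radius $c'\rho_j$ about $x$. Their number is binomial, with mean of order $N\rho_j^d\to\infty$, and the claim follows.

(b) Expanding $\exp(2u\cdot u')$ shows that, for a polynomial $f$, the function $f(u)e^{-|u|^2}$ has norm $\|f\|_G$ in the reproducing kernel Hilbert space of $\Phi$ \citep{steinwart}. By the Cauchy--Schwarz inequality, $V(S)\ge\sigma^2f(0)^2/\|f\|_G^2$ whenever $f\neq0$ vanishes on $S$.

Let $u=(t_*,y_*)$ be a candidate outside $T_j(r)$. If $|t_*|>r\|t\pi_j\|_G$, take $f=(t-t_*)\pi_j$. Otherwise $z=\ell_a(u)$ satisfies $|z|>r|\pi_j(t_*)|\,\|\ell_a\|_G$ for some $a$, and take $f=z\pi_j-\pi_j(t_*)\ell_a$. In both cases $f$ vanishes on $X_j\cup\{u\}$, and the triangle inequality gives
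\[
\frac{|f(0)|}{\|f\|_G}>\frac{|\pi_j(0)|}{1/r+\|\pi_j\|_G}.
\]
Hence $V(X_j\cup\{u\})>\delta_j(r)$. When the stopping test is passed, all minimizers therefore lie in the tube, and the algorithm is exact.

For the cost of selecting $x_{j+1}$, use the notation of Appendix \ref{app:greedy}, and let $h=N^{-1/d}$. Condition on a history in $\mathcal G_j(L)$. Outside an event of arbitrarily small conditional probability, $V(X_{j+1})\le C\pi_j(0)^2\rho^2$. The norms defining $T_j$ and $\delta_j$ are bounded in terms of $L$. So $\delta_j(r)\ge V(X_{j+1})$ once $r$ reaches a fixed multiple of $\rho$. The greedy point then lies in the tube, and the search stops after a bounded number of doublings.

All the tubes examined lie in $U(A'')$ for a constant $A''$. By \eqref{eq:tube}, the conditional expected number of remaining points in this set is bounded. This gives $O_P(1)$ variance evaluations.

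It remains to list these points. The tubes have length $O(\rho)$ and width $O(\rho^{j+1})$, where $\rho\ge h$, and $\rho^{j+1}\le h$ because $s\le(j+1)d$. The slope of $g_j$ is bounded. So each of the $O(\rho/h)$ slabs of the grid orthogonal to the $t$-axis meets a tube in $O(1)$ cells, and these can be located in $O(1)$ operations from $g_j$ and $\pi_j$. The cells examined lie in a region of volume $O(\rho h^{d-1})$ that is determined by the history. Its conditional expected number of design points is $O(N\rho h^{d-1})=O(\rho/h)$. The total cost is therefore $O_P(N^{1/d}\rho_{j+1})$. \qed

\end{document}
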